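# Distribution-Free Inference on Sets in Finance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Kocatulum and Menzel derived the limit laws of likelihood ratio (LR) and Wald statistics for a set defined by one smooth inequality. Their confidence regions have the right coverage in the limit, for each fixed regular distribution. We construct, for any set determined by finitely many moments of i.i.d. data, a region that has at least the nominal coverage *at every sample size and under every distribution*. It agrees with their LR region up to $o_p(n^{-1/2})$ whenever an explicit stability condition holds. The condition is also necessary for any uniformly valid procedure to achieve this at all levels. Without stability or smoothness, our region still contracts at the best possible rate at each distribution with finite nonsingular covariance. Markowitz sets satisfy the condition, so their finite-sample, distribution-free coverage costs nothing to first order. For Hansen–Jagannathan sets no informative distribution-free region exists, and a known bound on the $q$-th moment of returns restores first-order equivalence exactly when $q>4$. We also extend the LR limit law to all semi-algebraic problems, without rank or variance conditions.

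**Keywords:** Markowitz set, Hansen–Jagannathan bound, confidence set, finite-sample inference, Bahadur–Savage theorem

**JEL classification:** C12, C14, G11

## 1. Introduction

Many sets of interest in financial economics are known functions of an unknown vector of moments:

$$\Theta_0=\Theta(\gamma_0),\qquad \gamma_0=\mathrm E X\in\mathbb R^d .$$

Chernozhukov, Kocatulum and Menzel (2012), henceforth CKM, study the case $\Theta(\gamma)=\{\theta\in\Theta:m(\theta,\gamma)\le0\}$ with $m$ smooth and non-degenerate. Their main theorem gives a common limit law for suitably weighted LR and Wald statistics. It yields regions that lie within $O_p(n^{-1/2})$ of $\Theta_0$ and cover it with probability tending to $1-\alpha$.

This guarantee concerns one distribution at a time and says nothing about a given $n$. In the finance examples it requires four moments of returns. We ask when it can be strengthened to coverage for all $n$ and all distributions without enlarging the region to first order. The answer differs across the examples of CKM.

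#### Example 1: Markowitz sets

Let $r\in\mathbb R^N$ be returns with mean $v$ and covariance $\Sigma$, and let $X=(r,\operatorname{vech}rr')$. The set of Markowitz (1952) is

$$\Theta_M(\gamma)=\{(\mu,\sigma)\in\Theta:\ w'1_N=1,\ w'v=\mu,\ w'\Sigma w\le\sigma^2\text{ for some }w\}.$$

Here and in the next two examples the set is empty if $\Sigma$ is not positive semidefinite. An event too rare to appear in the sample can change the mean of a portfolio, but only by adding much more variance. Such events barely enlarge $\Theta_M$.

#### Example 2: Multi-factor sets

The set $\Theta_{MF}$ of Fama (1996) uses excess returns and has no budget constraint. It adds a target $\operatorname{Cov}(f,w'r)=\beta$ for the loadings on factors $f$. Thus $\theta=(\mu,\beta,\sigma)$, and $X$ also contains $f$ and $\operatorname{vec}fr'$.

#### Example 3: Hansen–Jagannathan sets

The admissible means and standard deviations of a stochastic discount factor (Hansen and Jagannathan, 1991) form the set

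$$\Theta_{HJ}(\gamma)=\{(\mu,\sigma)\in\Theta:\ (w'(1_N-\mu v))^2\le\sigma^2w'\Sigma w\text{ for all }w\}.$$

Here unseen variance enlarges the set.

#### Example 4: Bounds on elasticities

In Chetty (2012), an elasticity $e$ and a friction $u$ are compatible with an observed elasticity $\gamma$ when $(e-\gamma)^2(\Delta\log p)^2/(8e)-u\le0$. The derivative in $\gamma$ vanishes at the frontier point $(e,u)=(\gamma_0,0)$, so the non-degeneracy condition of CKM fails there. Several studies give several inequalities, which CKM replace by a conservative smooth one.

### 1.1 Overview

Call a region *valid* if it contains $\Theta(\mathrm E_QX)$ with probability at least $1-\alpha$ under every law $Q$ on the sample space that has a finite mean. We construct one region $R_n$, with no tuning parameter to choose, and prove the following.

1. $R_n$ is valid for every $n\ge2$, with no smoothness assumption on $\gamma\mapsto\Theta(\gamma)$.
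2. In the smooth setting, $R_n$ is first-order equivalent to the CKM region if contamination of mass $\varepsilon$ enlarges the set by $o(\sqrt\varepsilon)$. If this fails, no valid region is equivalent to it for small $\alpha$.
3. At each distribution with finite nonsingular covariance, one modulus of continuity governs both the excess size of $R_n$ and that of the best valid region.

The construction uses a minimum-distance form of the LR statistic. Its limit law covers Example 4 and multiple inequalities directly.

Set coverage has mostly been studied asymptotically. Chernozhukov, Hong and Tamer (2007) developed the criterion-function approach, and Romano and Shaikh (2010) obtained uniform asymptotic coverage over restricted classes of distributions. Sommerfeld, Sain and Schwartzman (2018) prove a limit theorem close to that of CKM. Telschow, Ren and Schwartzman (2023) remove its gradient condition, while keeping a functional limit theorem and a scale bounded away from zero. The finite-sample results of Bodnar and Schmid (2009) for the efficient frontier assume normality. Horowitz and Lee (2023) bound coverage errors under moment restrictions.

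The closest precedent for our goal is Romano and Wolf (2000), who give finite-sample valid and asymptotically efficient intervals for a bounded mean; see also Austern and Mackey (2022). Derumigny, Girard and Guyonvarch (2025) treat means and regression coefficients under known moment bounds. Bahadur and Savage (1956) showed that some restriction is needed for a mean. Donoho (1988) showed that one-sided inference can escape this obstruction, and Müller, Luo and Barber (2025) give distribution-free lower bounds for a minimal risk. To our knowledge, neither the necessary and sufficient condition nor a valid, first-order exact region for the Markowitz set has appeared before.

Several ingredients are borrowed. Limit laws for distances to singular hypotheses go back to Chernoff (1954) and Drton (2009). Calibrating the radius of a projection is the idea of Kaido, Molinari and Stoye (2019). Spending part of the level on nuisance parameters follows Berger and Boos (1994), and the use of a modulus of continuity follows Donoho and Liu (1991).

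Our results concern finite-dimensional $\gamma$, as in all the examples of CKM, and the finite-sample results require i.i.d. data. Section 2 states the general results, Section 3 applies them, and Section 4 concludes. Proofs are in the Appendix.

## 2. Estimation and Inference Results

### 2.1 Basic Constructions

Let $X_1,\dots,X_n$ be i.i.d. with values in a known set $\mathcal X\subseteq\mathbb R^d$. Its convex hull $\mathcal C$ is the set of means of laws on $\mathcal X$. Let $\Theta$ be a subset of a Euclidean space, and let $\Theta(\gamma)\subseteq\Theta$ be given for each $\gamma\in\mathbb R^d$. A prior moment restriction is imposed by setting $\Theta(\gamma)=\emptyset$ where it fails.

For measurability only, we take $\mathcal X$ and the graph $\{(\theta,\gamma):\theta\in\Theta(\gamma)\}$ to be $\sigma$-compact. Lower bounds on probabilities refer to inner probability where necessary. We write $d^+(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$, and $d_H$ for the Hausdorff distance. A supremum over the empty set is zero.

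**The statistic.** For positive definite $V$ let $|y|_V=(y'V^{-1}y)^{1/2}$, with associated distance $\operatorname{dist}_V$. Put

$$H_\theta=\{\gamma:\theta\in\Theta(\gamma)\},\qquad T_V(\gamma,\gamma')=\sup_{\theta\in\Theta(\gamma)}\operatorname{dist}_V(\gamma',H_\theta).$$

The function $T_V(\gamma,\cdot)$ vanishes at $\gamma$ and is 1-Lipschitz for $|\cdot|_V$. Given estimates $\hat\gamma$ and $\hat\Omega$, define

$$\mathcal L_n=nT_{\hat\Omega}(\gamma_0,\hat\gamma)^2,\qquad R(k)=\{\theta\in\Theta:\sqrt n\operatorname{dist}_{\hat\Omega}(\hat\gamma,H_\theta)\le k\}.$$

Then $\Theta_0\subseteq R(k)$ if and only if $\sqrt{\mathcal L_n}\le k$, for $k\ge0$.

**The effect of unseen events.** Define

$$\Theta^\varepsilon(\gamma)=\bigcup_{0\le t\le\varepsilon,\ x\in\mathcal C}\Theta\big((1-t)\gamma+tx\big),\qquad \rho(\gamma,\varepsilon)=\sup_{\theta\in\Theta^\varepsilon(\gamma)}\operatorname{dist}(\gamma,H_\theta),$$

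with $t\le1$ understood. The first set contains everything that contamination of mass $\varepsilon$ can make admissible. The number $\rho$ measures this enlargement in units of $\gamma$.

Fix $\alpha\in(0,1/2)$ and let $b_0=\lceil6/\alpha\rceil$. For $a\in\mathbb R^d$, let $b(a)$ be the largest integer $b\in(b_0,n^{1/4}]$ such that

$$\rho(\gamma,b/n)\le\frac1{b\sqrt n}\quad\text{whenever}\quad|\gamma-a|\le\frac{2b}{\sqrt n}.\tag{2.1}$$

Put $b(a)=b_0$ if there is none. We will guard against unseen mass $b(a)/n$. Thus the allowance grows only where it has little effect on the set.

**The region.** Let $M=\max_i|X_i|$. Delete one observation of norm $M$, the lexicographically largest if there is a choice. Call the remaining observations $Y_1,\dots,Y_\nu$, where $\nu=n-1$, and set

$$\tilde\gamma=\frac1\nu\sum_iY_i,\quad\tilde\Omega(\gamma)=\frac1\nu\sum_i(Y_i-\gamma)(Y_i-\gamma)',\quad\delta=\frac{1+M}{\sqrt\nu},\quad\eta=2d^{1/3}\delta^{1/12}.$$

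Consider a triple $(a,\gamma,V)$ with $a,\gamma\in\mathbb R^d$ and $V$ positive semidefinite. Write

$$b=b(a),\qquad\pi=\min\{\alpha/6,\ \max(1/b,\delta)\},$$

$$F(y)=\sqrt\nu\sup_{\theta\in\Theta^{b/n}(\gamma)}\operatorname{dist}_{V+\pi I}\big(\gamma+y/\sqrt\nu,\ H_\theta\big).$$

Note that $\pi\ge1/b$. Let $\hat c$ be $\eta$ plus the $(1-\alpha+3\pi+\eta)$-quantile of $F(V^{1/2}Z)$, where $Z\sim N(0,I_d)$. Put $\hat c=\infty$ if this level is at least one or if $F\equiv\infty$. The triple is *accepted* if

$$|a-\gamma|\le2b/\sqrt n\quad\text{or}\quad M>\sqrt n,\tag{2.2}$$

$$\nu|\tilde\gamma-\gamma|^2\le\operatorname{tr}V/\pi,\tag{2.3}$$

$$\|\tilde\Omega(\gamma)-V\|_F^2\le4\delta^2\operatorname{tr}V/\pi,\tag{2.4}$$

$$F\big(\sqrt\nu(\tilde\gamma-\gamma)\big)\le\hat c.\tag{2.5}$$

Our confidence region is

$$R_n=\bigcup_{(a,\gamma,V)\text{ accepted}}\Theta^{b(a)/n}(\gamma).$$

The pair $(\gamma,V)$ is a candidate for the mean and covariance of the part of the distribution below the deleted observation. The vector $a$ is a candidate for $\mathrm E[X1\{|X|\le\sqrt n\}]$. This last quantity is not random, which lets the allowance adapt to the distribution without a selection effect.

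**Remark 1 (Invariance).** The region depends on the model only through the sets $H_\theta$. It is therefore exactly equivariant under reparameterizations of $\theta$, as is the LR region of CKM. It is also unaffected by how the inequality is written, for instance in variances or in standard deviations.

### 2.2 A Limit Theorem for the LR Statistic

We use either of two conditions.

**Condition C.** *$\Theta$ is compact. For $\gamma$ in a closed ball $\mathcal N$ centered at $\gamma_0$, we have $\Theta(\gamma)=\{\theta\in\Theta:m(\theta,\gamma)\le0\}$, where:*

- *(C.1) $m$ is continuously differentiable near $\Theta\times\mathcal N$, and $\nabla_\gamma m\ne0$ on that set.*
- *(C.2) The frontier $\partial\Theta(\gamma):=\{\theta\in\Theta:m(\theta,\gamma)=0\}$ is nonempty, and $\operatorname{dist}(\theta,\partial\Theta(\gamma))\le K|m(\theta,\gamma)|$ on $\Theta\times\mathcal N$ for a constant $K$.*

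This is the smooth setting of CKM. Part (C.2) states their requirement $\nabla_\theta m\neq0$ in a form that also controls the edge of $\Theta$. Write $s_V(\theta)=|V^{1/2}\nabla_\gamma m(\theta,\gamma_0)|$ and $\hat s(\theta)=|\hat\Omega^{1/2}\nabla_\gamma m(\theta,\hat\gamma)|$.

**Condition D.** *The graph $\{(\theta,\gamma):\theta\in\Theta(\gamma)\}$ is semi-algebraic or, more generally, definable in an o-minimal expansion of the real field.*

Condition D allows finitely many polynomial equations and inequalities, their Boolean combinations, and quantifiers over auxiliary variables such as portfolio weights. It holds in Examples 1–4 when $\Theta$ is a box.

Call $\gamma_0$ *regular* if, for all $y$ and all positive definite $V$, the limit

$$\psi_V(y)=\lim_{\gamma\to\gamma_0,\ t\downarrow0}T_V(\gamma,\gamma+ty)/t\tag{2.6}$$

exists, where $\gamma=\gamma_0$ is allowed.

**Theorem 1 (Limit Law of the LR Statistic).** *Suppose $\sqrt n(\hat\gamma-\gamma_0)\rightsquigarrow G\sim N(0,\Omega)$ and $\hat\Omega\to_p\Omega$, with $\Omega$ positive definite.*

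*(i) Under Condition D, at every $\gamma_0$ the limit (2.6) exists with $\gamma$ held at $\gamma_0$, and*

$$\mathcal L_n\rightsquigarrow\psi_\Omega(G)^2.$$

*Moreover, Lebesgue-almost every $\gamma_0$ is regular.*

*(ii) Under Condition C, $\gamma_0$ is regular and the same convergence holds, with*

$$\psi_V(y)=\max_{\theta\in\partial\Theta(\gamma_0)}[\nabla_\gamma m(\theta,\gamma_0)'y]_+/s_V(\theta).$$

*In this case $\mathcal L_n$ differs by $o_p(1)$ from the CKM statistic $\sup_{\theta\in\Theta_0}[\sqrt n\,m(\theta,\hat\gamma)/\hat s(\theta)]_+^2$.*

Part (ii) recovers the law found by CKM, and part (i) extends it to degenerate and non-smooth problems. In Example 4, for instance, $H_\theta=\{\gamma_0\}$ at $\theta=(\gamma_0,0)$. If this point is in $\Theta$, then $\mathcal L_n\rightsquigarrow\chi_1^2$.

Let $k_\alpha$ be the $(1-\alpha)$-quantile of $\psi_\Omega(G)$. Under Condition C we have $k_\alpha\ge\Phi^{-1}(1-\alpha)>0$, and the CKM region is

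$$R_{LR}=\{\theta\in\Theta:\sqrt n\,m(\theta,\hat\gamma)/\hat s(\theta)\le\hat k\},\qquad\hat k\to_pk_\alpha.$$

### 2.3 Finite-Sample Validity and First-Order Equivalence

From now on $\hat\gamma$ and $\hat\Omega$ are the sample mean and covariance of the $X_i$. Asymptotic statements refer to a fixed law $P$ with mean $\gamma_0$. Unless stated otherwise, $P$ has a finite, positive definite covariance $\Omega$.

**Condition S (Stability).** *For every $L<\infty$,*

$$\sup_{|\gamma-\gamma_0|\le L\sqrt\varepsilon}\rho(\gamma,\varepsilon)=o(\sqrt\varepsilon)\qquad\text{as }\varepsilon\downarrow0.$$

The condition involves $P$ only through $\gamma_0$. Under Condition C, Lemma 1 in the Appendix shows that it is equivalent to

$$\sup\big\{[m(\theta,\gamma)]_+:\ \theta\in\Theta^\varepsilon(\gamma),\ |\gamma-\gamma_0|\le L\sqrt\varepsilon\big\}=o(\sqrt\varepsilon)\quad\text{for every }L.\tag{2.7}$$

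The next theorem is our main result.

**Theorem 2 (Finite-Sample Validity at No First-Order Cost).**

*(i) For every $n\ge2$ and every law $Q$ on $\mathcal X$ with a finite mean,*

$$Q^n\{\Theta(\mathrm E_QX)\subseteq R_n\}\ge1-\alpha.$$

*(ii) If $\gamma_0$ is regular and Condition S holds, then for every $\zeta>0$,*

$$P^n\{R(k_\alpha-\zeta)\subseteq R_n\subseteq R(k_\alpha+\zeta)\}\to1.$$

*If also $k_\alpha>0$, then $P^n\{\Theta_0\subseteq R_n\}\to1-\alpha$.*

*(iii) Under Condition C, the following are equivalent.*

- *(a) Condition S holds.*
- *(b) For every $\alpha\in(0,1/2)$, we have $d_H(R_n,R_{LR})=o_p(n^{-1/2})$ under $P$.*
- *(c) For every $\alpha\in(0,1/2)$, there are regions $R_n'\subseteq\Theta$ with $d^+(R_n',R_{LR})=o_p(n^{-1/2})$ under $P$ and*
$$\liminf_n\ \inf_QQ^n\{\Theta(\mathrm E_QX)\subseteq R_n'\}\ge1-\alpha.$$

The competitors in (c) may be tailored to $P$, and they need only uniform asymptotic coverage. Whenever such competitors exist, the single region $R_n$ matches the CKM region and is also valid at every sample size.

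### 2.4 Convergence Rates

When stability or smoothness fails, the attainable precision is described by

$$\omega(\varepsilon)=\sup_{|\gamma-\gamma_0|\le\sqrt\varepsilon}d^+\big(\Theta^\varepsilon(\gamma),\Theta_0\big).$$

**Theorem 3 (Optimal Rate at Each Distribution).** *Suppose $\Theta_0\neq\emptyset$, and let $\zeta>0$. There are constants $c,C>0$ such that, for all large $n$:*

*(i) $P^n\{d^+(R_n,\Theta_0)\le\omega(C/n)\}\ge1-\zeta$.*

*(ii) Every valid region $R'$ satisfies $P^n\{d^+(R',\Theta_0)>w\}\ge1-\alpha-\zeta$ for each $w<\omega(c/n)$.*

None of Conditions C, D or S is assumed here. The two bounds agree up to a constant factor whenever $\omega(\varepsilon)$ is of the order of a power of $\varepsilon$.

## 3. Applications

In this section $\Theta$ is the product of a compact box of targets, $\mu$ or $(\mu,\beta)$, and an interval $[0,\bar\sigma]$. For the asymptotic statements we assume the following at $P$:

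- $\Sigma$ is nonsingular.
- The matrix $[1_N,v]$ has full column rank. In Example 2 this is required of $[v,\operatorname{Cov}(r,f)]$ instead.
- The frontier lies strictly between $0$ and $\bar\sigma$.

Coverage requires none of these assumptions.

### 3.1 Mean-Variance Sets for Portfolios

**Proposition 1 (Markowitz and Multi-Factor Sets).**

*(i) Conditions C and S hold for $\Theta_M$ with unrestricted returns. They hold for $\Theta_{MF}$ with unrestricted returns and factors in a known compact set.*

*(ii) Conditions D and S hold for the Markowitz set without short sales, if the targets lie strictly between $\min_iv_i$ and $\max_iv_i$.*

*(iii) For $\Theta_M$, replace the assumption on $\Omega$ by $\mathrm E|r|^q<\infty$ for some $q\in(2,4)$. Then $d^+(R_n,\Theta_0)=O_p(n^{-(1-2/q)})$.*

Thus the entire Markowitz set can be covered with probability at least $1-\alpha$ for every $n\ge2$, every $N$ and every return distribution with finite variance. This includes singular covariance matrices and nearly equal expected returns. In the regular case with four moments, the same region equals the CKM region to first order.

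### 3.2 Hansen–Jagannathan Sets

**Proposition 2 (Hansen–Jagannathan Sets).**

*(i) With unrestricted returns, every valid region contains $\{(\mu,\sigma)\in\Theta:\sigma>0\}$ with probability at least $1-\alpha$. This holds for every $n$ and every return distribution with finite variance.*

*(ii) Impose a known bound $\mathrm E|r|^q\le B$, with $q>2$, by appending $|r|^q$ to $X$ and setting $\Theta(\gamma)=\emptyset$ when the bound fails. Suppose the bound is strict at $P$. Then Condition C holds,*

$$\omega(\varepsilon)\asymp\varepsilon^{1/2}+\varepsilon^{1-2/q},$$

*and Condition S holds if and only if $q>4$.*

There are three regimes, even when the true returns are Gaussian.

| Known moment bound | Best rate for a valid region | First-order equivalent to $R_{LR}$? |
|---|---|---|
| $2<q<4$ | $n^{-(1-2/q)}$ | No |
| $q=4$ | $n^{-1/2}$ | No, for all small $\alpha$ |
| $q>4$ | $n^{-1/2}$ | Yes, attained by $R_n$ |

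## 4. Conclusion

In the smooth setting, the asymptotic coverage of the CKM region can be upgraded to finite-sample, distribution-free coverage at no first-order cost exactly when Condition S holds. Markowitz and Hansen–Jagannathan sets are determined by the same three quadratic forms, yet they fall on opposite sides of this condition.

Our results establish what is attainable. The constants in $R_n$ were chosen to keep the proofs short, the correction $\eta$ decays slowly, and evaluating $R_n$ involves nonconvex optimization. We make no claim about its width in samples of moderate size.

## Appendix A. Proofs

The constants $C$ and $c$ may change from line to line. We often use the following fact. If $\lambda^{-2}V\preceq V'\preceq\lambda^2V$, then distances in $|\cdot|_V$ and $|\cdot|_{V'}$ differ by a factor of at most $\lambda$, and so do $T_V$ and $T_{V'}$.

**Lemma 1.** *Assume Condition C. If $\gamma_j\to\gamma_0$, $V_j\to V\succ0$ and $t_j\downarrow0$, then for every $L<\infty$,*

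$$\sup_{\theta\in\Theta}\left|L\wedge\frac{\operatorname{dist}_{V_j}(\gamma_j,H_\theta)}{t_j}-L\wedge\frac{[m(\theta,\gamma_j)]_+}{t_js_V(\theta)}\right|\to0.$$

*Also, $\Theta(\cdot)$ and $\partial\Theta(\cdot)$ are Lipschitz on $\mathcal N$ for $d_H$.*

*Proof.* Uniform continuity of $\nabla_\gamma m$ gives

$$m(\theta,\gamma_j+t_jy)=m(\theta,\gamma_j)+t_j\nabla_\gamma m(\theta,\gamma_0)'y+o(t_j),$$

uniformly in $\theta$ and bounded $y$. The minimum of $\nabla_\gamma m(\theta,\gamma_0)'y$ over $|y|_V\le u$ is $-us_V(\theta)$, and $s_V$ is bounded away from zero. Hence, uniformly in $\theta$ and $0\le u\le L+1$, the ball of radius $ut_j$ about $\gamma_j$ meets $H_\theta$ if $m(\theta,\gamma_j)/(t_js_V(\theta))\le u-o(1)$. It misses $H_\theta$ if this ratio exceeds $u+o(1)$. This proves the first claim.

The second follows from (C.2) and $|m(\theta,\gamma)-m(\theta,\gamma')|\le C|\gamma-\gamma'|$. ∎

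The next lemma is a standard application of Lindeberg's method.

**Lemma 2.** *Let $\xi_i\in\mathbb R^d$ be independent and centered, with $|\xi_i|\le2\sqrt\delta$ and $\sum_i\mathrm E|\xi_i|^2\le d$. Let $W=\sum_i\xi_i$, and let $W^*$ be centered Gaussian with the same covariance. For every 1-Lipschitz $g$ and every $u$,*

$$\Pr\{g(W)\le u+\eta\}\ge\Pr\{g(W^*)\le u\}-\eta,\qquad\eta=2d^{1/3}\delta^{1/12}.$$

*Proof.* For a 1-Lipschitz function $h$, put $h_\tau(x)=\mathrm Eh(x+\tau Z)$. Then $|h-h_\tau|\le\tau\sqrt d$. For a unit vector $e$,

$$|\partial_e^3h_\tau(x)|=\tau^{-2}\big|\mathrm E[\partial_eh(x+\tau Z)((e'Z)^2-1)]\big|\le\sqrt2\,\tau^{-2}.$$

Replace the $\xi_i$ one at a time by Gaussian vectors $\xi_i^*$ with the same covariance. We have $\mathrm E|\xi_i^*|^3\le3^{3/4}\mathrm E|\xi_i|^3$ and $\sum_i\mathrm E|\xi_i|^3\le2d\sqrt\delta$. Taylor's formula gives

$$|\mathrm Eh(W)-\mathrm Eh(W^*)|\le2\tau\sqrt d+2d\sqrt\delta\,\tau^{-2}.$$

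The right side equals $\eta^2$ at $\tau=(d\delta)^{1/6}$. Apply this to $h=\min\{\eta,[u+\eta-g]_+\}$ and divide by $\eta$. ∎

**Lemma 3.** *Let $J^2=1+\delta^2+\operatorname{tr}\tilde\Omega(\tilde\gamma)$. There are $C$, $\pi_1>0$ and $n_0$, depending only on $(\alpha,d)$, such that for $n\ge n_0$ and every sample:*

*(i) Every accepted triple has $\operatorname{tr}V\le CJ^2$.*

*(ii) Every $\theta\in R_n$ lies in $\Theta^\varepsilon(\gamma')$ for some $\gamma'$ with $|\gamma'-\tilde\gamma|\le CJ/\sqrt n$, where $\varepsilon=n^{-3/4}$. If $\delta<\pi_1$, one can take $\varepsilon=C/n$.*

*Proof.* For large $n$ we have $b\le n^{1/4}$ and $\nu\pi\ge2$. Since $\tilde\Omega(\gamma)=\tilde\Omega(\tilde\gamma)+(\tilde\gamma-\gamma)(\tilde\gamma-\gamma)'$, tests (2.3) and (2.4) give

$$\operatorname{tr}V\le\operatorname{tr}\tilde\Omega(\tilde\gamma)+\tfrac12\operatorname{tr}V+2\big(d\,\delta^2\operatorname{tr}V/\pi\big)^{1/2}.$$

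As $\delta^2/\pi\le\delta+6\delta^2/\alpha$, part (i) follows.

Choose $\pi_1\le1/b_0$ with $2d^{1/3}\pi_1^{1/12}\le\alpha/4$. Let $\theta\in\Theta^{b/n}(\gamma)$ for an accepted triple.

If $\pi\ge\pi_1$, then (2.3) and (i) give the claim with $\gamma'=\gamma$. If in addition $\delta<\pi_1$, then $b\le1/\pi_1$.

If $\pi<\pi_1$, then $b>b_0$, $\delta\le\pi$ and $M\le\sqrt n$. So (2.2) and (2.1) yield $F(0)\le1/(b\sqrt\pi)\le1$, and therefore $F(V^{1/2}Z)\le1+|Z|$. The quantile level is at most $1-\alpha/4$, so $\hat c\le C$. Now (2.5) and (i) give $\operatorname{dist}(\tilde\gamma,H_\theta)\le CJ/\sqrt n$. Take $\gamma'\in H_\theta$ within twice this bound of $\tilde\gamma$. ∎

**Lemma 4.** *For $\gamma$ near $\gamma_0$ there is a law $P_\gamma$ on $\mathcal X$ with mean $\gamma$ and $\|dP_\gamma/dP-1\|_\infty\le C|\gamma-\gamma_0|$. Consequently*

$$\mathrm E_{P^n}\big(dP_\gamma^n/dP^n\big)^2\le\exp(Cn|\gamma-\gamma_0|^2).\tag{A.1}$$

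*Proof.* For large $L$, the matrix $\operatorname{Cov}(X,X1\{|X|\le L\})$ is close to $\Omega$ and hence invertible. Centering and linearly transforming $X1\{|X|\le L\}$ gives a bounded $\phi$ with $\mathrm E\phi=0$ and $\mathrm E[X\phi']=I$. Take $dP_\gamma=(1+(\gamma-\gamma_0)'\phi)\,dP$. ∎

### A.1 Proof of Theorem 1

The functions $y\mapsto T_V(\gamma,\gamma+ty)/t$ vanish at zero and share a Lipschitz constant. Their pointwise convergence is therefore locally uniform. Whenever the limit exists with $\gamma=\gamma_0$, we get

$$\sqrt{\mathcal L_n}=\psi_\Omega\big(\sqrt n(\hat\gamma-\gamma_0)\big)+o_p(1),$$

which gives the limit law. The function $\psi_\Omega$ is continuous and positively homogeneous, and $0\le\psi_\Omega(y)\le|y|_\Omega$.

**Part (i).** We use three facts about o-minimal structures (van den Dries, 1998, Chapters 1, 3 and 4):

- Suprema and infima over definable families are definable.
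- A bounded definable function of one variable has one-sided limits.
- The boundary of a definable set, and the set of discontinuities of a definable function, are Lebesgue-null.

Fix $V$ and $y$. The function $g(\gamma,t)=T_V(\gamma,\gamma+ty)/t$ is definable and bounded. Hence $g_0(\gamma)=\lim_{t\downarrow0}g(\gamma,t)$ exists everywhere and is definable. For integers $i,j\ge1$ let

$$A_{ij}=\{\gamma:\ |g(\gamma,t)-g_0(\gamma)|\le1/i\text{ for all }0<t<1/j\}.$$

These sets are definable, and $\bigcup_jA_{ij}=\mathbb R^d$ for each $i$. Almost every $\gamma_0$ is a continuity point of $g_0$ and lies on the boundary of no $A_{ij}$. For each $i$, such a point is interior to some $A_{ij}$. The joint limit (2.6) therefore exists there.

Take the union of the exceptional sets over rational $V$ and $y$. The Lipschitz property and the comparison of norms extend the conclusion to all $V$ and $y$.

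**Part (ii).** Let $\gamma_j\to\gamma_0$ and $t_j\downarrow0$. Lemma 1, applied at $\gamma_j+t_jy$ with $L>|y|_V$, gives

$$\frac{T_V(\gamma_j,\gamma_j+t_jy)}{t_j}=\sup_{\theta\in\Theta(\gamma_j)}\frac{[m(\theta,\gamma_j)/t_j+\nabla_\gamma m(\theta,\gamma_0)'y]_+}{s_V(\theta)}+o(1).$$

For the lower bound, restrict the supremum to $\partial\Theta(\gamma_j)$, which converges to $\partial\Theta(\gamma_0)$. For the upper bound, note that a positive term requires $-Ct_j\le m(\theta,\gamma_j)\le0$. By (C.2), such a $\theta$ lies within $o(1)$ of $\partial\Theta(\gamma_0)$. Dropping the nonpositive term $m/t_j$ then gives the stated $\psi_V$.

Finally, the square roots of both statistics are $O_p(1)$, and $\hat s\to_ps_\Omega$ uniformly. Lemma 1 with $(\hat\gamma,\hat\Omega,n^{-1/2})$ shows that they differ by $o_p(1)$. ∎

### A.2 Proof of Theorem 2

**Part 1 (Finite-sample coverage).** Fix $Q$. Put $a=\mathrm E_Q[X1\{|X|\le\sqrt n\}]$ and $b=b(a)$. Neither is random.

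Attach independent uniform variables $U_i$ to the observations. Order the pairs $(X_i,U_i)$ by $|X_i|$, then lexicographically by $X_i$, then by $U_i$. There are almost surely no ties, and deleting the largest pair leaves the sample $Y_1,\dots,Y_\nu$.

Condition on the index and value of the largest pair. Then $M$, $\delta$ and $\pi$ are fixed. The $Y_i$ are i.i.d. from the law of $X$ given that $(X,U)$ lies below that pair. Let $\gamma$ and $V$ be the mean and covariance of this law. Let $\varepsilon$ be the probability that a new pair lies above the largest one. Then

$$\mathrm E_QX=(1-\varepsilon)\gamma+\varepsilon x\quad\text{for some }x\in\mathcal C.$$

By exchangeability $\mathrm E\varepsilon=1/(n+1)$. So, unconditionally, $\varepsilon>b/n$ has probability at most $1/b$.

Suppose $\varepsilon\le b/n$. Then $\Theta(\mathrm E_QX)\subseteq\Theta^{b/n}(\gamma)$. If also $M\le\sqrt n$, then $|a-(1-\varepsilon)\gamma|\le\varepsilon\sqrt n$ and $|\gamma|\le\sqrt n$. Hence (2.2) holds for $(a,\gamma,V)$.

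We now bound the conditional probabilities that this triple fails the other tests. The $\sigma$-compactness assumption makes $F$ universally measurable in its parameters, so these bounds can be integrated. Since $|Y_i-\gamma|\le2M$,

$$\mathrm E\,\nu|\tilde\gamma-\gamma|^2=\operatorname{tr}V,\qquad\mathrm E\|\tilde\Omega(\gamma)-V\|_F^2\le\frac{\mathrm E|Y_1-\gamma|^4}\nu\le4\delta^2\operatorname{tr}V.$$

By Markov's inequality, (2.3) and (2.4) each fail with probability at most $\pi$.

Test (2.5) cannot fail if $\hat c=\infty$. This covers the case $\delta>\alpha/6$, since then $\eta>\alpha$. Otherwise $\delta\le\pi$, and the vectors

$$\xi_i=(V+\pi I)^{-1/2}(Y_i-\gamma)/\sqrt\nu$$

satisfy the assumptions of Lemma 2. The function $z\mapsto F((V+\pi I)^{1/2}z)$ is 1-Lipschitz. So (2.5) fails with probability at most $\alpha-3\pi$.

The three conditional failure probabilities sum to at most $\alpha-\pi\le\alpha-1/b$. Adding the probability of $\varepsilon>b/n$ proves (i).

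**Part 2 (Asymptotic shape).** Finite variance gives $M=o_p(\sqrt n)$. Hence

$$\delta\to_p0,\qquad\sqrt n(\tilde\gamma-\hat\gamma)\to_p0,\qquad\tilde\Omega(\tilde\gamma)\to_p\Omega.$$

Uniformly over triples, $1/(\nu\pi)\to0$ and $\delta^2/\pi\to_p0$. Lemma 3(i), (2.3) and (2.4) then give

$$\sup_{\text{accepted}}\big(|\gamma-\gamma_0|+\|V-\Omega\|\big)\to_p0.\tag{A.2}$$

*The allowance diverges.* Fix $L$ and an integer $B>b_0$. Condition S with $\varepsilon=B/n$ shows that, for large $n$, (2.1) holds with $b=B$ at every $a$ with $|a-\gamma_0|\le L/\sqrt n$. Thus

$$\inf_{|a-\gamma_0|\le L/\sqrt n}b(a)\to\infty\quad\text{for every }L.\tag{A.3}$$

An accepted triple with $b\le B$ has $\pi\ge1/B$. By (2.3) and (2.2), it has $|a-\gamma_0|=O_p(n^{-1/2})$, uniformly over such triples. By (A.3), the probability that such a triple exists tends to zero. Therefore

$$\inf_{\text{accepted}}b\to_p\infty.\tag{A.4}$$

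*The critical values converge.* Consider any deterministic sequence along which $n\to\infty$, $\gamma\to\gamma_0$, $V\to\Omega$, $b\to\infty$, $\delta\to0$ and $|a-\gamma|\le2b/\sqrt n$. Then $\pi\to0$ and $\eta\to0$. By (2.1),

$$\Theta(\gamma)\subseteq\Theta^{b/n}(\gamma)\subseteq\bigcup_{|\gamma'-\gamma|\le2/(b\sqrt n)}\Theta(\gamma').$$

Write $V'=V+\pi I$. With the supremum taken over the same $\gamma'$, we get

$$\sqrt\nu\,T_{V'}(\gamma,\gamma+y/\sqrt\nu)\le F(y)\le\sup_{\gamma'}\sqrt\nu\,T_{V'}(\gamma',\gamma'+y/\sqrt\nu)+C/b.$$

By regularity, $F\to\psi_\Omega$ pointwise, and hence locally uniformly. The variable $\psi_\Omega(G)$ is a continuous function of a vector with full support, so its support is an interval. Its quantile function is therefore continuous on $(0,1)$. It follows that

$$\hat c\to k_\alpha\quad\text{and}\quad F(0)\to0.\tag{A.5}$$

*The two inclusions.* By (A.2), (A.4) and (A.5), $\hat c=k_\alpha+o_p(1)$ uniformly over accepted triples. Test (2.5) then gives

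$$\sup_{\theta\in R_n}\sqrt n\operatorname{dist}_{\hat\Omega}(\hat\gamma,H_\theta)\le k_\alpha+o_p(1).$$

This is the upper inclusion.

For the lower inclusion, let $\theta\in R(k_\alpha-\zeta)$. Choose $\gamma\in H_\theta$ with $\sqrt n|\gamma-\hat\gamma|_{\hat\Omega}\le k_\alpha-\zeta/2$, and consider the triple $(\gamma,\gamma,\tilde\Omega(\gamma))$. It satisfies (2.2) and (2.4) trivially. By (A.3), $b\to_p\infty$ and $\pi\to_p0$ uniformly over these triples. So they all satisfy (2.3) with probability tending to one. By (A.5), they also satisfy, uniformly,

$$F\big(\sqrt\nu(\tilde\gamma-\gamma)\big)\le F(0)+\sqrt\nu|\tilde\gamma-\gamma|_{V+\pi I}\le k_\alpha-\zeta/2+o_p(1),\qquad\hat c=k_\alpha+o_p(1).$$

With probability tending to one they are all accepted, and then $R(k_\alpha-\zeta)\subseteq R_n$.

By homogeneity and polar coordinates, $\psi_\Omega(G)$ has no atom in $(0,\infty)$. The two inclusions and the limit law of $\mathcal L_n$ now give the coverage limit. This proves (ii).

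**Part 3 (Sufficiency of Condition S).** Assume Condition C and (a), and take $0<\zeta<k_\alpha$. By part (ii) and Lemma 1, with probability tending to one both $R_n$ and $R_{LR}$ lie between $R(k_\alpha-\zeta)$ and $R(k_\alpha+\zeta)$.

A point of the larger set lies in $\Theta(\gamma)$ for some $\gamma$ with $\sqrt n|\gamma-\hat\gamma|_{\hat\Omega}\le k_\alpha+2\zeta$. Move $\gamma$ toward $\hat\gamma$ by at most $3\zeta/\sqrt n$ in this norm, to a point $\gamma'$ with $\Theta(\gamma')\subseteq R(k_\alpha-\zeta)$. Since $\Theta(\cdot)$ is Lipschitz, $d_H(R_n,R_{LR})\le C\zeta/\sqrt n$ with probability tending to one. This proves (b). By part (i), (b) implies (c).

**Part 4 (Necessity of Condition S).** Suppose Condition S fails. By (2.7), there are $\kappa>0$, $L<\infty$ and sequences $\varepsilon_j\downarrow0$, $t_j\le\varepsilon_j$, $x_j\in\mathcal C$, $\gamma_j$ and $\theta_j$ with

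$$|\gamma_j-\gamma_0|\le L\sqrt{\varepsilon_j},\qquad\theta_j\in\Theta\big((1-t_j)\gamma_j+t_jx_j\big),\qquad\frac{m(\theta_j,\gamma_j)}{s_\Omega(\theta_j)}\ge\kappa\sqrt{\varepsilon_j}.$$

None of these depends on $\alpha$. Let $\Pi_j$ be a law on $\mathcal X$ with mean $x_j$, and set

$$n=n_j=\lfloor1/\varepsilon_j\rfloor,\qquad Q_j=(1-t_j)P_{\gamma_j}+t_j\Pi_j.$$

Then $\theta_j\in\Theta(\mathrm E_{Q_j}X)$, and $Q_j^n\ge(1-\varepsilon_j)^nP_{\gamma_j}^n$ as measures.

Let $R_n'$ be as in (c). Since $m$ is Lipschitz in $\theta$ and $s_\Omega$ is continuous, under $P^n$ we have

$$\sup_{\theta\in R_n'}\sqrt n\,m(\theta,\hat\gamma)/s_\Omega(\theta)\le k_\alpha+o_p(1).$$

By (A.1), this also holds under $P_{\gamma_j}^n$. Under these laws the Lindeberg–Feller theorem gives $\sqrt n(\hat\gamma-\gamma_j)\rightsquigarrow N(0,\Omega)$. Hence

$$\sqrt n\,m(\theta_j,\hat\gamma)/s_\Omega(\theta_j)\ge\kappa+N_j+o_p(1),\qquad N_j\rightsquigarrow N(0,1).$$

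So $\liminf_jP_{\gamma_j}^n\{\theta_j\notin R_n'\}\ge1-\Phi(k_\alpha-\kappa)$. Coverage under $Q_j$ therefore forces

$$e^{-1}\big(1-\Phi(k_\alpha-\kappa)\big)\le\alpha=\Pr\{\psi_\Omega(G)>k_\alpha\}\le\Pr\{\chi_d^2>k_\alpha^2\}.$$

As $\alpha\downarrow0$, we have $k_\alpha\to\infty$. The logarithm of the left side is $-k_\alpha^2/2+\kappa k_\alpha+O(\log k_\alpha)$. That of the right side is $-k_\alpha^2/2+O(\log k_\alpha)$. The inequality thus fails for all sufficiently small $\alpha$, and (c) is false. ∎

### A.3 Proof of Theorem 3

Part (i) follows from Lemma 3(ii), because $J=O_p(1)$, $\delta\to_p0$ and $\tilde\gamma-\gamma_0=O_p(n^{-1/2})$.

For (ii), let $w<\omega(c/n)$. Choose $\gamma$ with $|\gamma-\gamma_0|\le\sqrt{c/n}$, $t\le c/n$ and $x\in\mathcal C$ such that

$$d^+\big(\Theta((1-t)\gamma+tx),\Theta_0\big)>w.$$

Let $Q=(1-t)P_\gamma+t\Pi$, where $\Pi$ is a law on $\mathcal X$ with mean $x$. Validity gives $Q^n\{d^+(R',\Theta_0)>w\}\ge1-\alpha$. By (A.1), the total variation distance between $Q^n$ and $P^n$ is at most $c+(e^{Cc}-1)^{1/2}$. This is less than $\zeta$ for small $c$. ∎

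### A.4 Proof of Proposition 1

In Examples 1–3, take $m$ to be the height of the frontier minus $\sigma$. It is smooth near $\gamma_0$ by the assumptions of Section 3. Rescaling $\Sigma$, with the means and factor covariances fixed, rescales the positive frontier. So $\nabla_\gamma m\ne0$. Moving vertically gives (C.2) with $K=1$. Condition D in (ii) is immediate.

We verify Condition S for all cases at once. For a portfolio $w$, let $y=\mathrm E[(1,f')'\,w'r]$, with $f$ omitted in the Markowitz cases. For $\gamma$ near $\gamma_0$, let $\varphi(y)$ be the smallest value of $\mathrm E(w'r)^2$ under $\gamma$ among permitted portfolios with that value of $y$.

The function $\varphi$ is convex. It is bounded on a neighborhood of the relevant targets, uniformly in $\gamma$ near $\gamma_0$. Its subgradients at and near those targets are therefore uniformly bounded. The squared frontier is $\varphi(\mu,\beta+\mu\,\mathrm Ef)-\mu^2$.

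Let $\theta\in\Theta((1-t)\gamma+tx)$ with $t$ small, and let $w$ be a portfolio that attains it. Let $y$, $y_1$ and $y_x$ be the values for $w$ under the mixture, under $\gamma$ and under $x$. Then $y=(1-t)y_1+ty_x$. Since the factors are bounded, the Cauchy–Schwarz inequality shows that the second moment of $w'r$ under $x$ is at least $c|y_x|^2$. With $\lambda$ a subgradient of $\varphi$ at $y$,

$$\begin{aligned}\sigma^2+\mu^2&\ge(1-t)\varphi(y_1)+ct|y_x|^2\\&\ge(1-t)\varphi(y)+t\lambda'(y-y_x)+ct|y_x|^2\\&\ge\varphi(y)-Ct.\end{aligned}$$

The factor mean differs by $O(t)$ between $\gamma$ and the mixture. So $\sigma^2$ is at most $Ct$ below the squared frontier at $\gamma$. Multiplying $\Sigma$ by $1-C't$, for a suitable constant $C'$, makes $\theta$ admissible. Thus, uniformly in $\gamma$ near $\gamma_0$ and for small $\varepsilon$,

$$\rho(\gamma,\varepsilon)\le C\varepsilon.\tag{A.6}$$

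This proves (i) and (ii).

For (iii), put $p=q/2\in(1,2)$, so that $\mathrm E|X|^p<\infty$. Then

$$M^2\le\sum_i|X_i|^2\le\Big(\sum_i|X_i|^p\Big)^{2/p}=O_p(n^{2/p}).$$

Hence $J/\sqrt n=O_p(n^{1/p-1})$. The Marcinkiewicz–Zygmund law of large numbers gives $\hat\gamma-\gamma_0=o_p(n^{1/p-1})$, and so $\tilde\gamma-\gamma_0=O_p(n^{1/p-1})$. Lemma 3(ii), (A.6) and the Lipschitz property of $\Theta(\cdot)$ give

$$d^+(R_n,\Theta_0)=O_p(n^{1/p-1}+n^{-3/4})=O_p(n^{-(1-2/q)}).\qquad∎$$

### A.5 Proof of Proposition 2

**Part (i).** Let $P$ be any return distribution with finite variance, and put $Q_t=(1-t)P+tN(0,t^{-2}I)$. Its covariance is at least $t^{-1}I$ and its mean is bounded. So its frontier is $O(\sqrt t)$, uniformly over the targets. The total variation distance between $Q_t^n$ and $P^n$ is at most $nt$.

Letting $t\downarrow0$, we find that a valid region contains $\Theta\cap\{\sigma\ge\zeta\}$ with $P^n$-probability at least $1-\alpha$, for each $\zeta>0$. Now let $\zeta\downarrow0$.

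**Part (ii).** Condition C was checked in A.4, and the moment bound is slack near $\gamma_0$.

Suppose $\Theta((1-t)\gamma+tx)\neq\emptyset$, with $\gamma$ near $\gamma_0$ and $t\le\varepsilon$. Then the $q$-th moment under $x$ is at most $B/t$. By Hölder's inequality, the contamination moves the first two moments of returns by $O(t^{1-2/q})$. Hence

$$m(\theta,\gamma)\le C\varepsilon^{1-2/q}\quad\text{for }\theta\in\Theta^\varepsilon(\gamma).\tag{A.7}$$

Conversely, contaminate $P$ with mass $\varepsilon$ from $N(0,c\,\varepsilon^{-2/q}I)$. For small $c>0$ the moment bound still holds. The mean moves by $O(\varepsilon)$, and the covariance becomes $\Sigma+c\,\varepsilon^{1-2/q}I+O(\varepsilon)$. Since $1_N-\mu v\ne0$, the frontier falls by at least a constant times $\varepsilon^{1-2/q}$. So the order in (A.7) is attained at $\gamma=\gamma_0$. By (2.7), Condition S holds exactly when $1-2/q>1/2$.

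Finally, Condition C gives $\operatorname{dist}(\theta,\Theta_0)\asymp[m(\theta,\gamma_0)]_+$. A change in $\gamma$ of size $\sqrt\varepsilon$ moves the frontier by $O(\sqrt\varepsilon)$, and rescaling $\Sigma$ attains this order. Together with the two bounds above, this gives the stated order of $\omega$. ∎

## References

Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association*.

Bodnar, T. and Schmid, W. (2009). Econometrical analysis of the sample efficient frontier. *European Journal of Finance*.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*.

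Chernozhukov, V., Hong, H. and Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. *Econometrica*.

Chernozhukov, V., Kocatulum, E. and Menzel, K. (2012). Inference on sets in finance. arXiv:1211.4282. Published in *Quantitative Economics* (2015).

Chetty, R. (2012). Bounds on elasticities with optimization frictions: A synthesis of micro and macro evidence on labor supply. *Econometrica*.

Derumigny, A., Girard, L. and Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. Preprint.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics*.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*.

Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics*.

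Fama, E. (1996). Multifactor portfolio efficiency and multifactor asset pricing. *Journal of Financial and Quantitative Analysis*.

Hansen, L. P. and Jagannathan, R. (1991). Implications of security market data for models of dynamic economies. *Journal of Political Economy*.

Horowitz, J. L. and Lee, S. (2023). Inference in a class of optimization problems: Confidence regions and finite sample bounds on errors in coverage probabilities. *Journal of Business & Economic Statistics*.

Kaido, H., Molinari, F. and Stoye, J. (2019). Confidence intervals for projections of partially identified parameters. *Econometrica*.

Markowitz, H. (1952). Portfolio selection. *Journal of Finance*.

Müller, M. M., Luo, Y. and Barber, R. F. (2025). Are all models wrong? Fundamental limits in distribution-free empirical model falsification. *Conference on Learning Theory*.

Romano, J. P. and Shaikh, A. M. (2010). Inference for the identified set in partially identified econometric models. *Econometrica*.

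Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics*.

Sommerfeld, M., Sain, S. and Schwartzman, A. (2018). Confidence regions for spatial excursion sets from repeated random field observations, with an application to climate. *Journal of the American Statistical Association*.

Telschow, F. J. E., Ren, J. and Schwartzman, A. (2023). SCoRE sets: A versatile framework for simultaneous inference. arXiv:2302.05139.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
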